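# The Price of Anarchy of Competitive Multi-armed Bandit Games with Correct Independent Priors, for Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a competitive multi-armed bandit (CMAB) game, $N$ selfish players explore Bernoulli arms, and each contested arm goes to one contender at random. Li and Duan obtained a price of anarchy (PoA) approaching $N$ for this game, using impatient players with mistaken initial beliefs. We determine how far this bound improves when the arm means are independent and drawn from a commonly known prior. Each player sees its own outcome and the number of players on its own arm. For discount factor $\rho$ and $H=1/(1-\rho)$, we prove that the worst case over the number of arms, the priors and the Nash equilibria is

$$\mathrm{PoA}=\Theta\left(\sqrt{\max\{N,H\}\,\ln\Big(1+\frac{\min\{N,H\}^2}{\max\{N,H\}}\Big)}\right),$$

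with absolute constants. The formula is symmetric in the number of players and their patience. It is constant for any fixed $\rho$, has order $\sqrt{N\ln N}$ at $H=N$, and is linear in $N$ only when $H=\Omega(N^2)$. The upper bound is a reward guarantee for one player against colluding rivals. The lower bound is an explicit equilibrium whose off-path threats are coordinated secretly through collisions. The same formula holds under every informational mechanism that sees only the players' reports.

## I. INTRODUCTION

Agents who share resources often have to learn their quality by using them. A radio node, for example, discovers a good channel by transmitting on it, and notices other nodes only through contention. A collision therefore reduces the node's reward, slows its learning, and tells its rivals where it is.

Li and Duan [1] model this situation as a CMAB game with discounted rewards. For their selfish policy they derive $\mathrm{PoA}=1+\sum_{k=2}^N\mu_k/\mu_1$, where $\mu_1>\mu_2>\cdots$ are the arm means. This ratio can approach $N$, and they argue that informational mechanisms cannot make it bounded. In their worst case, $\rho\to0$ and all players begin by badly underestimating $N-1$ good arms. This leaves open how much is lost when beliefs are correct.

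When the expected rewards are common knowledge and the game is played once, the PoA is $2-1/N$ [2]–[6]. A bound of $2$ also holds for multi-round search with equal sharing and no feedback [7]. These arguments keep the other players' actions fixed during a deviation, so they fail when rivals can react to collisions. Work on strategic experimentation and collaborative bandits [8]–[11] treats long-lived learners who do not compete for an arm's reward. Work on selfish players with contention gives regret and approximate-equilibrium guarantees [5], [12], [13]. The effect of discounting on the PoA is studied in [14] for mean-field games. To our knowledge, no earlier work determines the PoA of a bandit game with collisions jointly in $N$ and $\rho$.

We ask two questions: *how much can one player secure against its rivals*, and *can an equilibrium hold every player to that amount*?

- The first question is difficult because rivals can attack in several ways. They can explore ahead of a player, crowd the good arms, or patrol in order to find it. A tight bound must balance these attacks across arms that are learned at very different speeds.
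- The second question is difficult because the punishers have no communication channel and no common randomness. They may not know who deviated, and the deviator can listen to or jam any signal sent through collisions.

Our contributions are as follows. All of them assume Bernoulli arms with correct independent priors, and that each player observes the occupancy of its own arm.

- *An upper bound for every $N$ and $\rho$.* Every Nash equilibrium is within a factor $O(R)$ of the social optimum, where $R$ is the square root displayed in the abstract (Theorem 1).
- *A matching lower bound.* For every $N$ and $\rho$, some instance has an exact Nash equilibrium that loses a factor $\Omega(R)$ (Theorem 2). The instance has many arms, and we do not claim that the off-path threats are sequentially rational.
- *A limit on informational mechanisms.* A planner who sees only reports and uses no money cannot change the order of the worst-equilibrium loss (Corollary 1).

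**Table I. The four regimes of the PoA**

| Horizon $H=1/(1-\rho)$ | Order of the PoA |
|---|---|
| $H\le\sqrt N$ | $H$ |
| $\sqrt N\le H\le N$ | $\sqrt{N\ln(1+H^2/N)}$ |
| $N\le H\le N^2$ | $\sqrt{H\ln(1+N^2/H)}$ |
| $H\ge N^2$ | $N$ |

Several ideas in the proofs come from earlier work. Communication through collisions is from [15], and its use to trigger a punishment is from [12]. Minmax threats are standard in repeated games [16], and secret correlation among punishers is studied in [17]. Discarding a key when eavesdropping is detected follows [18]. Lemma 3 is a single-arm relaxation of the kind used in [19], and Lemma 1 is in the spirit of approachability [20]. All proofs are self-contained.

Section II gives the model, Section III the upper bound, and Section IV the matching equilibrium. Section V concludes. Proofs are in the Appendix.

## II. SYSTEM MODEL AND PROBLEM FORMULATIONS

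### A. Competitive Reward Learning Model

There are $N\ge2$ players and $K>N$ arms. The means $\mu_k\in[0,1]$ are drawn independently from commonly known priors. Write $m_k=\mathbb E[\mu_k]$, and order the arms so that $m_1\ge\cdots\ge m_K$, with $m_1>0$.

In each slot $t=1,2,\dots$, the players choose arms simultaneously. On each occupied arm $k$, a uniformly random contender *wins*. It pulls the arm and receives a Bernoulli$(\mu_k)$ reward, while the others receive zero. A reward of $1$ is a *success*. Each player observes the number of players on its arm, whether it won, and its own reward.

This is the collision model of [1], read so that the winner sees the count as the losers do. We replace its arbitrary initial estimates and empirical updates by a correct prior.

Given the means, all pulls are independent. We may therefore draw rewards in advance, either as one sequence per arm, as one sequence per arm and player, or as one value per arm and slot.

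### B. Problem Formulations

A strategy maps a player's observations and private coins to arms. If player $n$ receives $r_n(t)$ in slot $t$, its payoff is

$$U_n=(1-\rho)\,\mathbb E\sum_{t\ge1}\rho^{t-1}r_n(t).$$

The social optimum $\mathrm{OPT}$ is the largest value of $\sum_nU_n$ for a planner who directs all players and sees all their observations. The planner does not see the means.

**Definition 1 (Price of anarchy).** $\mathrm{PoA}(N,\rho)$ is the supremum of $\mathrm{OPT}/\sum_nU_n$ over all $K$, all independent priors and all Nash equilibria.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\asymp y$ if also $y\lesssim x$. Table II lists the main notation. Note that $\min\{D,\sqrt S\}\lesssim R\le D$.

**Table II. Key notation**

| Notation | Meaning |
|---|---|
| $H$, $h$ | $1/(1-\rho)$ and $\lceil H\rceil$ |
| $D$, $S$ | $\min\{N,H\}$ and $\max\{N,H\}$ |
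| $R$ | $\sqrt{S\ln(1+D^2/S)}$ |
| $\lambda$ | $\mathrm{OPT}/N$, which is at most $1$ |
| $\bar m$ | $(m_1+\cdots+m_N)/N$ |

## III. ANALYSIS OF POLICIES AND AN UPPER BOUND ON THE POA

Fix one player and a joint strategy of its $N-1$ *rivals*. The rivals may pool their observations and share randomness. Let $u$ be the supremum of the player's payoff against them. Our goal is to show $\lambda\lesssim Ru$.

If $H\ge2$, then $\rho^H\ge1/4$. Hence every strategy of the player satisfies

$$\mathbb E[\text{total reward in the first }O(h)\text{ slots}]\lesssim Hu.\tag{1}$$

### A. Analysis of a Selfish Player

A *thread* is a single-player policy on a set of arms. It advances by one pull whenever the player wins an arm on its behalf. Rivals can slow one thread by a factor of $N$. The next lemma shows that they can do little more against $N$ threads at once.

**Lemma 1.** *The player can interleave any $M\le N$ deterministic threads on disjoint sets of arms so that the following holds for each thread, conditionally on the means and on the player's own reward sequences. By any bounded stopping time $\sigma$, the thread makes at least $(\mathbb E\sigma-2M)/(2N)$ pulls in expectation. In particular, its $j$-th pull occurs at expected time at most $4Nj$.*

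Appendix A proves the lemma. The rule is to favor the threads that most recently met large crowds. Applied to the arms with the best prior means, it gives the second bound below.

**Lemma 2.** *We have $\bar m\le2Hu$. If $H\ge2$, we also have $\bar m\lesssim uS/H$.*

See Appendix B for the proof.

### B. Analysis of the Socially Optimal Policy

Lemma 2 will suffice unless learning is valuable, that is, unless

$$\lambda\ge128\,\bar m.\tag{2}$$

Under (2), put $\theta=\lambda/4$ and $J=\lceil1/\theta\rceil$, so that $J\le2/\theta$ and $J\bar m\le1/16$. An *item* is a pair $(k,j)$ with $k>N$ and $1\le j\le J$. Its value is

$$y_{k,j}=\mathbb E\big[\mu_k^2(1-\mu_k)^{j-1}\mathbf 1\{\mu_k\ge\theta\}\big].$$

This measures the benefit of getting the first success of arm $k$ at its $j$-th pull. The values are nonincreasing in $j$, and $\sum_jy_{k,j}\le m_k\le\bar m$.

Rank the items by value, breaking ties in favor of smaller $j$. Any set of top items then contains an initial segment of the items of each arm. Let $F(q)$ be the total value of the top $q$ items, or of all items if there are fewer than $q$.

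**Lemma 3.** *Under (2), $F(2Nh)\ge N\lambda/4$.*

The proof appears in Appendix C.

### C. PoA Analysis

The player has two ways of turning items into reward. The first is to search and exploit in parallel threads, using Lemma 1.

**Proposition 1.** *If (2) holds and $H\ge N$, then $\min\{F(h),N\lambda\}\lesssim Nu$.*

The second is to race the rivals to a first success and exploit that arm before they find the player. Let $z_t$ be the value of the item of rank $64Nt$, or $0$ if there is none, and define

$$d_t=\left\lfloor\min\left\{\max\Big\{\sqrt t,\ \frac{tz_t}{\bar m}\Big\},\ \frac1{16\bar m}\right\}\right\rfloor.\tag{3}$$

Under (2), we have $1\le d_t\le t$.

**Proposition 2.** *If (2) holds and $H\ge2$, then $\sum_{t=1}^hz_td_t\lesssim Hu$.*

These propositions are proved in Appendices D and E. Together they yield the upper bound.

**Theorem 1.** *In the model of Section II, $u\gtrsim\mathrm{OPT}/(NR)$ against every joint strategy of the rivals. Consequently, $\mathrm{PoA}(N,\rho)\lesssim R$ for all $N\ge2$ and $\rho\in(0,1)$.*

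Appendix F contains the proof. The logarithm in $R$ counts the time scales on which the race matters.

## IV. A MATCHING EQUILIBRIUM

Until Theorem 2, assume that $N$ and $H$ exceed a large absolute constant.

### A. The Instance

For a large absolute integer $C_0$, define

$$Q=\Big\lfloor\frac N{14400}\Big\rfloor,\qquad \Delta=C_0\Big\lceil\frac H{N^2}\Big\rceil,\qquad c=\Big\lceil\frac H{R\Delta}\Big\rceil,$$

$$L=1+\big\lfloor\log_{16}\max\{1,D/\sqrt S\}\big\rfloor,\qquad \tau_i=4^i\lceil H/N\rceil\quad(i\ge0).$$

Appendix G verifies that

$$c\Delta\asymp\frac HR,\qquad Lc^2\Delta\asymp\max\Big\{1,\frac{H^2}S\Big\}\le H,\qquad \Delta\lesssim\tau_0\le\tau_{L-1}\lesssim c\Delta\lesssim Q\Delta.\tag{4}$$

Let $s=C_1\varepsilon Lc^2\Delta/H$, where $C_1$ is a large absolute constant and $\varepsilon>0$ is sufficiently small in terms of $N$ and $H$. There are three kinds of arms.

- *Safe arms.* One *hub* has known mean $Ns$, and $N$ *side arms* have known mean $s$.
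- *Risky arms.* There are $L$ classes $i=0,\dots,L-1$, each consisting of $c$ *columns* of $Q$ arms. An arm of class $i$ is *good*, with mean $1/\tau_i$, with probability $\varepsilon\tau_i$. Otherwise its mean is $0$.
- *Blank arms.* These have known mean $0$. They comprise finitely many signaling arms and a pool of $N^3h$ further arms. To *idle* is to choose a uniformly random arm of the pool and ignore the observation.

### B. The Equilibrium Policy

Split the players into halves of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Split each half into groups of two or three, and give each group its own side arm. Only Step 1 below is played on the equilibrium path.

**Step 1: Rotation.** The halves occupy the hub in alternate slots. While a half is off the hub, its groups occupy their side arms.

**Step 2: Detection.** A player who finds its side group short of a member idles for one slot and then stays on the hub forever. A player who finds the hub short in its own half's slot also stays on the hub forever. A half that finds at least two extra players on the hub in its own slot starts Step 3 in the next slot.

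**Step 3: Key agreement.** In that half, $144Q+12$ designated players become *hunters*, and the rest stay on the hub forever. The hunters establish a secret meeting place as described in Appendix H.

**Step 4: Hunt.** Time is divided into *frames* of $\Delta$ slots. Stage $j=0,1,\dots$ consists of $\lceil2c\tau_j/\Delta\rceil$ frames. If a hunter has a success on a risky arm in frame $f$, that arm is *known* from frame $f+2$ onward. A squad *spots* the deviator when one of its members shares an arm with it. In each frame, four squads of $Q$ hunters are on duty, and members with no task idle.

- The *sweep* follows a fixed schedule, covering at most one column per slot. In stage $j$, it covers every column of every class $i\le j$ exactly $2^{j-i}\tau_i$ times. This takes at most $2c\tau_j$ slots.
- The *patrol* acts at most once per frame. In stage $j$, it picks class $i$ with probability $2^{-|i-j|}/3$, and no class with the remaining probability. It covers a uniformly random column of that class in one uniformly random slot of the frame.
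- The *watch* follows up on the patrol. If the patrol spots the deviator on arm $k$ in frame $f$, one watcher occupies $k$ throughout frames $f+2,\dots,f+Q+1$.
- The *guard* moves as a body and acts only on a known arm. If $H\le N$, it occupies that arm permanently. If $H>N$, then in each frame, with probability $\min\{1,\Delta/\tau_0\}$, it visits the arm in one uniformly random slot. Two frames after the guard spots the deviator, it occupies the arm permanently.

On histories inconsistent with these rules, hunters act in an arbitrary fixed way. In the next two statements, slot $1$ is the slot of the first deviation.

**Lemma 4.** *Suppose that exactly one player deviates, and fix means with at most one good arm. Step 3 begins after at most three slots, and the deviator is not a hunter. Moreover, the play can be coupled with an* ideal play *with the following properties.*

1. *In the ideal play, Step 4 starts after $O(\Delta)$ slots and is executed exactly.*
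2. *In the ideal play, given the deviator's actions, its observations on safe and blank arms depend neither on the risky arms nor on the random choices in Step 4.*
3. *The two plays agree before a slot $T$ that satisfies $\mathbb E[\rho^{T-1}]\lesssim N^{-2}$.*

Appendix H gives the protocol and the proof. The next proposition bounds what the deviator can take from the risky arms.

**Proposition 3.** *Fix any strategy of the deviator. Let $X_k$ be the expectation of $\sum_t\rho^{t-1}\mathbf 1\{\text{the deviator wins arm }k\text{ in slot }t\}$ in the ideal play when $k$ is the only good arm. Then $\sum_kX_k\lesssim Lc^2\Delta$, where the sum is over the risky arms.*

The proof is in Appendix I. Intuitively, class $i$ is worth exploring only around stage $i$. Earlier, successes are too rare, and later, the sweep has already found the good arm. One patrol can therefore protect all $L$ classes by attending to them in turn.

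### C. The Tight PoA

**Theorem 2.** *For every $N\ge2$ and $\rho\in(0,1)$, the model of Section II has an instance and a Nash equilibrium with $\mathrm{OPT}/\sum_nU_n\gtrsim R$. Hence*

$$\mathrm{PoA}(N,\rho)\asymp\sqrt{S\ln(1+D^2/S)}.$$

Appendix J proves the theorem. It also shows that the means in our construction can be made distinct and placed in $(0,1)$, as [1] requires.

**Definition 2 (Report-based mechanism).** Before each slot, the players send reports to a planner. The planner replies with private messages computed from the reports so far and its own coins. It knows the instance, observes nothing else, and makes no payments.

**Corollary 1.** *Equip each instance of Section II with any report-based mechanism. The PoA over the Nash equilibria of the resulting games is still $\Theta(R)$.*

See Appendix K. The corollary does not cover a planner who observes the arm choices directly, as the side-payment mechanism of [1] does.

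## V. CONCLUSION

We determined the PoA of CMAB games with correct independent priors, up to absolute constants, for every number of players and every discount factor. The factor $N$ of [1] improves to order $R$, and no further. Under correct beliefs, the loss is bounded for impatient players and becomes linear only at a horizon of order $N^2$. We leave open the corresponding formula for sequential equilibria and the dependence on the number of arms.

## APPENDIX

### A. Proof of Lemma 1

Let $b=N/M\ge1$. In a given slot, let $x_i$ be $b$ plus the number of rivals on the arm that thread $i$ wants next. These arms are distinct, so $\sum_ix_i\le2N$.

The player keeps weights $w_i$, initially $b$, with sum $W$. It selects thread $i$ with probability $w_i/W$, goes to that thread's arm, and resets $w_i$ to the observed $x_i$.

Condition on the means, the reward sequences, the past, and the rivals' current choices. The expected change of $\sum_i\ln w_i$ is

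$$\sum_i\frac{w_i}W\ln\frac{x_i}{w_i}\le\sum_i\frac{x_i-w_i}W\le\frac{2N}W-1.$$

The sum $\sum_i\ln w_i$ never falls below its initial value. Optional stopping therefore gives $\mathbb E\sum_{t\le\sigma}1/W_t\ge\mathbb E\sigma/(2N)$.

Thread $i$ advances with conditional probability at least

$$\frac{w_i}{Wx_i}=\frac1W+\frac{w_i}W\Big(\frac1{x_i}-\frac1{w_i}\Big).$$

The last term is the expected change of $1/w_i$, and the total change of $1/w_i$ is at least $-1/b$. The expected number of pulls is thus at least $\mathbb E\sigma/(2N)-M/N$.

Apply this to the time of the $j$-th pull, truncated at a constant. We get $\mathbb E\sigma\le2Nj+2M\le4Nj$, and monotone convergence removes the truncation. ∎

### B. Proof of Lemma 2

In slot $1$, the number $n_k$ of rivals on arm $k$ is independent of the means. By Jensen's inequality, arm $k$ yields at least $m_k/(1+\mathbb En_k)$. Since $\sum_{k\le N}(1+\mathbb En_k)\le2N$, some arm yields at least $\bar m/2$. Hence $u\ge\bar m/(2H)$.

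For the second bound, let $M=\min\{N,h\}$, and let thread $k\le M$ always pull arm $k$. By Lemma 1, given the means, each thread makes at least $h/N$ expected pulls in $4h$ slots. By (1), $Hu\gtrsim M\bar mh/N$. Therefore $\bar m\lesssim uN/D=uS/H$. ∎

### C. Proof of Lemma 3

Stop the optimal policy after each slot independently with probability $1-\rho$. Its expected total reward is then $NH\lambda$, and it makes at most $NH$ expected pulls. We first bound three parts of this reward.

- Arms $k\le N$ contribute at most $NH\bar m$.
- Arms with $\mu_k<\theta$ contribute at most $NH\theta$.
- First successes on arms $k>N$ contribute at most $NH\bar m$, because failures only lower a posterior mean.

What remains is earned after the first success on arms $k>N$ with $\mu_k\ge\theta$. After that success, such an arm yields at most $H\mu_k$ in expectation.

Let $\pi_{k,j}$ be the probability that the planner makes a $j$-th pull of arm $k$ when all rewards of that arm are replaced by zeros. It is nonincreasing in $j$. By independence of the arms, given $\mu_k=x$, the first success occurs at pull $j$ with probability $\pi_{k,j}x(1-x)^{j-1}$. Extending the definition of $y_{k,j}$ to all $j$, we obtain

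$$\sum_{k>N}\sum_{j\ge1}\pi_{k,j}y_{k,j}\ge N(\lambda-\theta-2\bar m)\ge N\lambda/2.$$

For $x\ge\theta$, we have $(1-x)^J\le1/e$. Since $\pi_{k,j}$ is nonincreasing, the terms with $j\le J$ carry at least half of this sum.

For $k>N$, the first $J$ rewards are all zero with probability at least $1-J\bar m\ge1/2$. Counting expected pulls gives $\sum_{k>N}\sum_{j\le J}\pi_{k,j}\le2NH$. As $0\le\pi_{k,j}\le1$, it follows that $F(2Nh)\ge N\lambda/4$. ∎

### D. Proof of Proposition 1

Write $F=F(h)$. If $F\le2N\bar m$, Lemma 2 finishes the proof. Assume $F>2N\bar m$.

*Packing.* Suppose arm $k$ has $a_k\ge1$ of the top $h$ items. Their total value is

$$f_k=\mathbb E\big[\mu_k(1-(1-\mu_k)^{a_k})\mathbf 1\{\mu_k\ge\theta\}\big]\le\bar m.$$

Discard the arms with $a_k>h/N$. There are fewer than $N$ of them, so value at least $F/2$ remains.

Give each remaining arm the size $a_k/h+f_k/F\le2/N$. The sizes sum to at most $2$. Placing each arm in the least loaded of $N$ bins keeps every load at most $4/N$. Thus each bin $i$ has $\sum a_k\le\ell:=\lceil4h/N\rceil$ and value $f^{(i)}\le4F/N$.

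*One thread per nonempty bin.* The thread takes its arms in a fixed order. Arm $k$ starts with an allowance of $a_k$ pulls, and each success adds $2J$ pulls. The thread moves on when the allowance runs out. After the last allowance runs out, it keeps pulling its last arm.

Let $Y$ be the reward of its first $3\ell$ pulls. We claim that

$$\mathbb EY\ge\frac\ell8\min\{\theta,f^{(i)}\}.\tag{5}$$

Let $E_k$ be the event that arm $k$ is started by pull $2\ell+1$. This event depends only on the earlier arms. If it fails, the first $2\ell$ pulls contain at least $\ell/(2J)$ successes. So if $\Pr(E_k)<1/2$ for some $k$, then $\mathbb EY\ge\ell/(4J)\ge\ell\theta/8$.

Now suppose that $\Pr(E_k)\ge1/2$ for all $k$. Given $\mu_k=x\ge\theta$, a success starts a branching process with offspring law $\mathrm{Bin}(2J,x)$. Its generating function at $1/2$ is $(1-x/2)^{2J}\le1/e$, so it survives with probability at least $1/2$.

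Let $G_k$ be the event that $E_k$ holds and the allowance of $k$ never runs out. Then $\mathbb E[\mu_k\mathbf 1_{G_k}]\ge f_k/4$. The events $G_k$ are disjoint, and on $G_k$ the pulls $2\ell+1,\dots,3\ell$ all use arm $k$. The expected reward of a pull is the expected mean of the arm pulled. Hence $\mathbb EY\ge\ell f^{(i)}/4$, which proves (5).

*Interleaving.* Each $Y$ is a function of the player's own reward sequences. Given these sequences, Lemma 1 and Markov's inequality show that each thread completes $3\ell$ pulls within $24N\ell\le120h$ slots with probability at least $1/2$. By (1),

$$Hu\gtrsim\ell\sum_i\min\{\theta,f^{(i)}\}\ge\ell\,\frac F2\min\Big\{1,\frac{N\theta}{4F}\Big\}\gtrsim\frac HN\min\{F,N\lambda\}.\qquad∎$$

### E. Proof of Proposition 2

Use one reward sequence per arm, and consider only slots $t\le h$ with $z_t>0$. Let $a_k$ be the number of items of arm $k$ among the top $64Nt$. Then $a_kz_t\le\bar m$.

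Call an arm with $a_k\ge1$ *short* if $a_k\le t/d_t$, and *long* otherwise. Let $A_t$ be one of these two families that holds at least half of the items. Thus $Z=\sum_{k\in A_t}a_k\ge32Nt$.

*The strategy.* Draw $k_t\in A_t$ with probabilities $a_k/Z$, independently of everything else. If the player is free in slot $t$, it goes to $k_t$. If it has a success and $A_t$ is the short family, it stays for $d_t$ more slots, during which it is not free.

We show that the attempt at slot $t$ earns $\Omega(z_td_t)$ in expectation. The attempts use disjoint slots among the first $2h$, so (1) then gives the result.

Call $k$ *live* if it has been pulled at most $a_k/2$ times before slot $t$, by anyone, with no success. Each of the following events has probability at most $1/16$.

- The player is not free. This requires a successful attempt in the preceding $1/(16\bar m)$ slots, and each attempt succeeds with probability at most $\bar m$.
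- Arm $k_t$ has been pulled more than $a_{k_t}/2$ times. There have been at most $Nt$ pulls, so such arms have $\sum a_k\le2Nt$.
- The first $J$ rewards of $k_t$ contain a success.

So with probability at least $13/16$, the player is free and $k_t$ is live.

Given the complete history of play, the means remain independent. A live arm with $j$ failures has posterior density at least $(1-\mu_k)^j$ relative to its prior. Therefore

$$\mathbb E[\mu_k^2\mid\text{history}]\ge y_{k,j+1}\ge z_t,\qquad \mathbb E[\mu_k\mid\text{history}]\ge\sum_{j'>j}y_{k,j'}\ge\frac{a_kz_t}2.\tag{6}$$

*Short family.* Continue the game hypothetically with the player absent from slot $t$ onward. Let $V$ be the set of arms that the rivals visit in slots $t,\dots,t+d_t$ of this continuation. The set $V$ is independent of $k_t$ and has size at most $2Nd_t$. Each short arm is drawn with probability at most $1/(32Nd_t)$, so $\Pr(k_t\in V)\le1/16$.

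Given the history, the event $k\notin V$ is independent of $\mu_k$ and of the unread rewards of $k$. This is because the continuation does not read those rewards before its first visit to $k$.

If $k_t\notin V$, the actual rivals follow the continuation for as long as the attempt lasts, so the player is alone on $k_t$. By (6), the attempt earns at least $\frac34d_tz_t$.

*Long family.* A long arm exists, so $t/d_t<\bar m/z_t$. By (3), this forces $d_t\le\sqrt t$. There are at most $64Nd_t$ long arms. If $n_k$ rivals choose arm $k$ in slot $t$, then $\sum_{k\in A_t}(1+n_k)\le65Nd_t$. Given the history, these choices are independent of the means.

Let $\Lambda$ be the sum of $a_k$ over the live arms of $A_t$ if the player is free, and $0$ otherwise. Then $\mathbb E\Lambda\ge13Z/16$. By (6) and the Cauchy–Schwarz inequality, slot $t$ earns at least

$$\mathbb E\Big[\mathbf 1\{\text{free}\}\sum_{k\in A_t\text{ live}}\frac{a_k^2z_t}{2Z(1+n_k)}\Big]\ge\frac{z_t\,\mathbb E[\Lambda^2]}{130\,ZNd_t}\gtrsim\frac{z_tt}{d_t}\ge z_td_t.\qquad∎$$

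### F. Proof of Theorem 1

If $H<2$, then either (2) fails or Lemma 3 gives $N\lambda/4\le2Nh\bar m$. In both cases $\lambda\lesssim\bar m\lesssim u$.

Let $H\ge2$. By Lemma 2,

$$\bar m\lesssim u\min\{H,S/H\}\le u\min\{D,\sqrt S\}\lesssim uR.$$

We may therefore assume (2). For every integer $t_0\ge1$, Lemma 3 gives

$$\lambda\lesssim\frac{F(64Nt_0)}N+\sum_{t=t_0}^hz_t.\tag{7}$$

*The bound $\lambda\lesssim Du$.* Take $t_0=1$ and use $F(64N)\le64N\bar m$. Proposition 2 and $d_t\ge1$ give $\lambda\lesssim Hu$.

If $H\ge N$, Proposition 1 gives either $\lambda\lesssim u$, which finishes the proof, or

$$F(h)\lesssim Nu.\tag{8}$$

In the latter case $F(2Nh)\le2NF(h)$, so $\lambda\lesssim Nu$. This settles the case $D^2\le S$, where $R\asymp D$.

*The case $D^2>S$.* Now $R\gtrsim\sqrt S$. Since $\lambda\le1$, we may assume $u\sqrt S\le1$. By Lemma 2, $\bar mHu\lesssim u^2S$.

Consider first the slots where the minimum in (3) equals $1/(16\bar m)$. By Proposition 2, they contribute $O(\bar mHu)\lesssim u^2S\le u\sqrt S$ to $\sum z_t$. Write $\sum'$ for sums over the other slots $t\le h$. Proposition 2 also gives

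$${\sum}'z_t\sqrt t\lesssim Hu,\qquad {\sum}'tz_t^2\lesssim u^2S.\tag{9}$$

If $H<N$, take $t_0=1$ and $t_1=H^2/N$. By (9) and Cauchy–Schwarz,

$${\sum_{t\le t_1}}'z_t\lesssim u\sqrt{S(1+\ln t_1)}\lesssim uR,\qquad {\sum_{t>t_1}}'z_t\lesssim\frac{Hu}{\sqrt{t_1}}=u\sqrt S.$$

If $N\le H<N^2$, take $t_0=\lceil H^{3/2}/N\rceil\le h$. By (8),

$$F(64Nt_0)/N\le\lceil64Nt_0/h\rceil F(h)/N\lesssim u\sqrt H.$$

By (9) and Cauchy–Schwarz, $\sum'_{t\ge t_0}z_t\lesssim u\sqrt{S(1+\ln(h/t_0))}\lesssim uR$.

In both cases (7) yields $\lambda\lesssim Ru$. In a Nash equilibrium each player earns its own value of $u$, so summing over the players bounds the PoA. ∎

### G. Proof of (4)

We have $R^2\asymp L\min\{S,D^2\}$. If $H\le N^2$, then $\Delta\asymp1$ and $R\le H$. If $H>N^2$, then $\Delta\asymp H/N^2$ and $R\asymp N$. In both cases $H/(R\Delta)\gtrsim1$, so $c\Delta\asymp H/R$. It follows that

$$Lc^2\Delta\asymp\frac{H^2}{\Delta\min\{S,D^2\}}\asymp\max\{1,H^2/S\}.$$

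In particular $c^2\lesssim H/\Delta\le N^2$, so $c\lesssim Q$. Also $\Delta\le C_0\tau_0$.

Finally, $\tau_0\asymp H/D$, so it remains to show $4^{L-1}\lesssim D/R$. Put $x=D/\sqrt S$. If $x\le1$, then $L=1$ and the claim holds. If $x>1$, then $L\le x$, and $4^{L-1}\le\sqrt x\le x/\sqrt L\asymp D/R$. ∎

### H. Proof of Lemma 4

*Detection.* If the first deviation is from the hub, the rest of the deviator's half sees a shortfall at once. If it is from a side arm, a partner idles in the next slot, and the hub is then short whatever the deviator does. In either case, the rest of that half is on the hub in the following slot, where the other half sees the excess. The deviator alone can cause neither a shortfall in the other half nor an excess of two. This proves the first claim.

*Sending a digit.* Let $B=\lfloor\sqrt Q\rfloor$, so that $B^5\ge N^2$ for large $N$. A *block* consists of $B$ blank arms called *posts* and one blank *assembly* arm. A group using a block contains $B$ *rows* of $2B$ members each. A member outside the rows sends a digit $a\in\{1,\dots,B\}$ in two slots.

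1. Row $b$ occupies post $b$, the sender visits post $a$, and the others idle.
2. The group gathers on the assembly arm, except that each row $b$ that saw a visitor has $2b$ designated members idle.

The shortfall is $2a$, so the whole group learns $a$. Several senders may send the same digit together. A shortfall of zero means that nobody sent.

A sole sender notices any visit by the deviator to a post in the first slot or to the assembly in the second. A visit to post $a$ is seen directly. A visit to another post increases the shortfall by at least two, of which the deviator can offset only one. A visit to the assembly alone raises the count by one.

*Agreeing on a key.* The hunters form twelve *armies*. Each has $12Q$ members, one additional leader, and its own public block. In ten slots, each leader sends five uniformly random digits to its army.

In an eleventh slot, each army gathers on its assembly arm, and its leader joins exactly if it noticed a visit. An army that counts more than $12Q$ players disbands. The deviator can enter at most eleven blocks in these slots, so some army survives.

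For twelve more slots, all army members gather on one blank arm, except that army $a$ idles in the $a$-th slot if it has disbanded. The deviator can neither fake nor hide a shortfall of $12Q$. The first surviving army is selected, and all other hunters idle from then on.

Let $\kappa\ge5$ be the least integer with $B^\kappa\ge N^2H$. Then $\kappa\lesssim1+\ln H/\ln N\lesssim\Delta$. The instance has a *private block* for each string of between $5$ and $\kappa$ digits. A designated member extends the selected army's key to $\kappa$ uniformly random digits, sending each new digit in the block named by the current key. All later meetings use the block named by the full key.

*Running Step 4.* The army splits into three crews of $4Q$ members, which are on duty in successive frames. During frame $f$, the crews of frames $f-1$ and $f+1$ meet. The latter supplies the rows and a chair. The agenda is as follows.

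1. The returning crew reports the arm of any success, the arm where the patrol spotted the deviator, and whether the guard spotted it.
2. The chair repeats the reports from frame $f-2$, which the returning crew missed.
3. The chair draws and sends the random choices for frame $f+1$.

One extra meeting precedes the first frame. A crew knows its own schedule, so it recognizes the deviator as an excess count. Each report has at most one value, because at most one arm is good and the patrol acts at most once per frame.

There are $O(N^3)$ risky arms, so a meeting needs $O(1+\ln\Delta)$ slots. This is at most $\Delta$ if $C_0$ is large. Thus the crew of frame $f$ knows all reports up to frame $f-2$, which is all that Step 4 uses. The setup takes $O(\Delta)$ slots.

*The ideal play.* Define the ideal play by making the deviator invisible, and showing it a count of one, whenever it is in a private block or in the idle pool. Properties 1 and 2 then hold by construction.

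Fix all randomness except the key of one army. Suppose that this army is selected for one value of its key. Then the deviator never entered an occupied arm of that army's public block during the first ten slots. The set of those occupied arms does not depend on the key. So the army is selected, and the deviator's ideal trajectory is the same, for every value of the key. Hence the selected key is uniform given that trajectory. The idlers' choices are also uniform given the trajectory.

The two plays agree until the deviator enters the private block currently in use or meets an idler. A union bound in the ideal play gives

$$\mathbb E[\rho^{T-1}]\le2\sum_{\ell\ge5}B^{-\ell}+HB^{-\kappa}+\frac{HN}{N^3h}\lesssim N^{-2}.\qquad∎$$

### I. Proof of Proposition 3

Draw one reward per arm and slot, and decide collisions by a random ordering of the players for each arm and slot. Count the setup slots as part of stage $0$. By (4), stage $j$ then has $O(c\tau_j)$ slots.

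Let *world $k$* be the ideal play in which only arm $k$ is good, and let $i$ be the class of $k$. Using the same randomness, couple it with the *null world*, in which no arm is good.

In world $k$, *contact* is the first slot in which the deviator is on $k$ and either has a success or meets the patrol or the guard. Until contact, its observations are the same in both worlds. Indeed, the sweep, patrol and watch ignore rewards, and the guard visits only $k$.

Let $p_t(k)$ be the probability that the deviator is on $k$ in slot $t$ of the null world. Let $p'_t(k)$ be the probability that, in addition, the patrol is there. The patrol acts at most once per frame and is not seen before it acts. Therefore

$$\sum_kp_t(k)\le1,\qquad\sum_kp'_t(k)\le\frac1{c\Delta}.\tag{10}$$

We first bound the wins that follow contact, and then sum over the slots up to contact.

*1) Wins after $k$ is known.* From any moment at which $k$ is known, the expected discounted number of further wins on $k$ is $O(H/N)$. If $H\le N$, the permanent guard gives the bound $H/Q$.

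Suppose $H>N$. In a frame, fix all randomness except the guard's choice for that frame. Let $v$ be the number of visits that the deviator makes to $k$ if the guard does not come. The guard spots it with probability $v/\max\{\Delta,\tau_0\}$. Its actual visits number $v$ if it is not spotted, and at most $\Delta$ otherwise.

Summing over the frames up to the first spotting, the deviator makes $O(\tau_0)$ expected visits before the guard becomes permanent. The total is $O(\tau_0+H/Q)=O(H/N)$.

*2) Wins after a contact made while $k$ is unknown.* Define $g(x)=2^{-x}$ for $x\le0$ and $g(x)=4^x$ for $x>0$. We claim that such a contact in stage $j$ is followed by

$$O\big(c\Delta\,g(j-i)\big)\tag{11}$$

expected discounted wins on $k$.

Consider a later frame, in a stage $j'\ge j$. Fix all randomness except the patrol's choice for that frame, and let $v$ be the number of visits to $k$ if the patrol does not come. The patrol spots the deviator on $k$ with probability $v2^{-|i-j'|}/(3c\Delta)$. It spots the deviator somewhere with probability at most $1/c$, and otherwise the deviator's trajectory in the frame is unchanged. Hence

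$$\mathbb E[\text{visits to }k\text{ in the frame}]\le3c\Delta\,2^{|i-j'|}\Pr(\text{patrol spots it on }k)+\Delta/c.\tag{12}$$

A spotting on $k$ brings a watcher for $Q\Delta\gtrsim\tau_i$ slots. In each of these slots, some hunter has a success on $k$ with conditional probability at least $1/(2\tau_i)$. So a spotting starts an episode of $O(\tau_i)$ slots, by the end of which $k$ is known with probability $\Omega(1)$. The expected number of disjoint episodes before $k$ is known is therefore $O(1)$.

Count every slot of an episode as a visit, and apply (12) to the other frames. Given that $k$ is unknown at the start of stage $j'$ (or at contact, if $j'=j$), the expected number of further visits in that stage while $k$ is unknown is

$$O\big(c\Delta2^{|i-j'|}+\tau_i+\tau_{j'}\big)=O\big(c\Delta\,g(j'-i)\big).$$

For $j'\ge\max\{i,j\}+3$, the sweep of stage $j'-2$ takes place after contact. It leaves $k$ unknown at the start of stage $j'$ with probability at most $\exp(-2^{j'-i-3})$. Summing over $j'\ge j$ gives $O(c\Delta\,g(j-i))$. Part 1 adds $O(H/N)=O(c\Delta)$, which proves (11).

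*3) Slots up to contact in which $k$ is unknown.* Let slot $t$ lie in stage $j$. Define $\varphi(x)=\exp(-2^{x-2})$ for $x\ge2$, and $\varphi(x)=1$ otherwise.

Condition on all randomness except the rewards of arm $k$, which fixes the null world. Suppose that $j\ge i+2$, that there was no contact before $t$, and that $k$ is unknown at $t$. Then the reward of $k$ was zero in every slot of stage $j-2$ in which the sweep covered it. So for every $j$, the probability of no earlier contact with $k$ still unknown is at most $\varphi(j-i)$.

On that event, contact at $t$ requires either the patrol or a fresh success, which has probability $1/\tau_i$. By (11), slot $t$ and the wins following a contact in it contribute to $X_k$ at most a constant times

$$\varphi(j-i)\Big[p_t(k)+\Big(\frac{p_t(k)}{\tau_i}+p'_t(k)\Big)c\Delta\,g(j-i)\Big].$$

By (10) and $\tau_i\lesssim c\Delta$, the sum over class $i$ is $O(\varphi(j-i)g(j-i)c\Delta/\tau_i)$. Summing over the $O(c\tau_j)$ slots of each stage and over the classes gives at most a constant times

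$$Lc^2\Delta\sum_{x\in\mathbb Z}4^xg(x)\varphi(x)\lesssim Lc^2\Delta.$$

*4) Slots up to contact in which $k$ is known.* If $H\le N$, a visit at slot $t$ is a contact. By part 1, it leads to $O(H/N)$ wins, including that slot. By (10), the discounted total over $t$ and $k$ is $O(H^2/N)$.

If $H>N$, the guard is not permanent before contact, and its random choices are independent of the null trajectory. Summed over $k$, the probability of such a contact at $t$ is at most $2/\tau_0+1/(c\Delta)\lesssim1/\tau_0$. Contact is followed by $O(\tau_0)$ wins, and slot $t$ itself adds at most $\sum_kp_t(k)\le1$. The discounted total is $O(H)$.

In both cases this part is $O(H^2/S)$, which is $O(Lc^2\Delta)$ by (4). ∎

### J. Proof of Theorem 2

If $N$ or $H$ is bounded by an absolute constant, then $R\lesssim1$. Any equilibrium then suffices, for example one player per arm on identical known arms. Otherwise, use the construction of Section IV, with $H\ge450$.

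*The policy is an equilibrium.* On the path, a player earns at least $1.9s$ and $s/3$ in alternate slots. Its normalized continuation payoff is always at least

$$\frac{s/3+1.9\rho s}{1+\rho}\ge1.1s.$$

Condition on the history at a player's first deviation. No risky arm has been pulled, so the risky means still follow the prior.

In each of the first three slots, the hub holds at least $\lfloor N/2\rfloor-3$ other players, so a safe arm pays at most $3s$. Afterwards, the hub holds at least $0.98N$ other players, so a safe arm pays at most $1.03s$. The safe arms thus contribute at most $1.03s+9s/H\le1.05s$.

An arm of class $i$ is the only good arm with probability at most $\varepsilon\tau_i$, and each win on it is then worth $1/\tau_i$. By Lemma 4, passing from the ideal play to the real play adds $O(H/N^2)$ to each $X_k$. Over the $LcQ$ risky arms, this adds $O(LcH/N)=O(Lc^2\Delta)$. Two or more arms are good with probability $O_{N,H}(\varepsilon^2)$.

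By Proposition 3, the risky arms therefore contribute at most

$$O(\varepsilon Lc^2\Delta/H)+O_{N,H}(\varepsilon^2).$$

Choose $C_1$ large, and then $\varepsilon$ small, so that this is at most $0.04s$. Every deviation then earns at most $1.09s<1.1s$.

*The efficiency loss.* The equilibrium welfare is at most $2Ns$.

The planner can pull every arm of class $i$ exactly $\tau_i$ times, for all $i$, within $2c\tau_{L-1}\lesssim H$ slots by (4). It then keeps a player on an arm that gave a success, if there is one. For small $\varepsilon$, a given arm of class $i$ is the only good arm with probability at least $\varepsilon\tau_i/2$. In that case it is found with probability at least $1-1/e$, and it pays $1/\tau_i$ per slot. Hence $\mathrm{OPT}\gtrsim\varepsilon LcQ$, and

$$\frac{\mathrm{OPT}}{\sum_nU_n}\gtrsim\frac{\varepsilon LcQ}{N\varepsilon Lc^2\Delta/H}\asymp\frac H{c\Delta}\asymp R.$$

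Together with Theorem 1, this proves the formula.

*Distinct means.* Move each possible mean by at most $\eta$, and keep the same strategies. Under the natural coupling, each slot has a differing reward with probability at most $\eta N$. So each player's continuation payoff under any profile changes by at most $\eta NH$. For small $\eta$, the strict incentive inequality and the order of the ratio both persist. All possible means can thus be made distinct and placed in $(0,1)$. ∎

### K. Proof of Corollary 1

For the upper bound, let a player send fixed reports and ignore its messages. The planner and the other players then form a coalition of rivals as in Section III, so Theorem 1 applies.

For the lower bound, let every player send fixed reports, ignore its messages, and follow the equilibrium of Theorem 2. A deviator's reports do not affect the others' actions, and it can simulate its own messages with private coins. The profile therefore remains an equilibrium, with the same welfare. ∎
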